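\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tt}{\mathcal{T}_h}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\cS}{\widetilde{\mathcal{S}}}
\newcommand{\cH}{\widetilde H^1(\Omega)}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{The exact worst-case error of a finite element method\\ for elliptic Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Karkulik's mixed finite element method for Dirichlet boundary control in the energy space, for a fixed regularization parameter, a fixed polynomial degree $p$, and desired states in the unit ball of $L_2$. On every shape regular mesh of a convex polytope, the worst-case errors of the state in $H^1$ and $L_2$, and of the control in $H^{1/2}$ and $L_2$, are shown to be equivalent to explicit geometric quantities. The lower bounds do not need shape regularity. We then find the exact order of the smallest worst-case error attainable with $N$ elements, on convex polytopes and on all Lipschitz polygons and polyhedra. In the plane, the four orders known for this method can be doubled if $p\ge4$, and no method based on $N$ linear functionals of the data does better. At critical degrees there is a logarithm which no mesh removes: for linear elements in the plane, the best order for the control in $H^{1/2}$ is $N^{-1}\log N$. On convex polygons and polyhedra, the two-sided bounds in $H^1$ and $H^{1/2}$ extend to constant box constraints which admit the zero control.
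\end{abstract}

\section{Introduction}
This work determines how accurately a Dirichlet boundary control problem can be solved by finite elements. Let $\Omega\subset\R^d$, $d\ge2$, be a bounded, connected Lipschitz polytope with boundary $\Gamma$. Given a \textit{desired state} $u_d\in L_2(\Omega)$ and $\lambda>0$, the problem is to minimize
\begin{subequations}\label{eq:problem}
\begin{align}
 \frac12\|u-u_d\|_{L_2(\Omega)}^2+\frac\lambda2\|u\|_{H^1(\Omega)}^2
\end{align}
over all \textit{controls} $g\in H^{1/2}(\Gamma)$, where the \textit{state} $u$ solves
\begin{align}
 -\Delta u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma.
\end{align}
\end{subequations}
Finite element methods which measure the control by the energy of its harmonic extension were analyzed in~\cite{OPS,CGN}. Formulation~\eqref{eq:problem} is due to Karkulik~\cite{K}, who enforces harmonicity by a Lagrangian multiplier; a related approach is studied in~\cite{LLSY}. For $u_d$ in the unit ball, \cite[Theorem~2]{K} bounds the $H^1(\Omega)$ error by the best approximation error of $u$ plus
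\begin{align}\label{eq:additive}
 \sup_{\|f\|_{L_2(\Omega)}=1}\ \inf_{v_h}\|v_f-v_h\|_{H^1(\Omega)},
\end{align}
where $v_f\in H^1_0(\Omega)$ solves $-\Delta v_f=f$ and $v_h$ runs through the finite element functions with zero trace. On convex polygons, \cite[Corollary~3]{K} gives the orders
\begin{align}\label{eq:known}
 h\ \text{ in }H^1(\Omega)\text{ and }H^{1/2}(\Gamma),\qquad h^{3/2}\ \text{ in }L_2(\Gamma),\qquad h^2\ \text{ in }L_2(\Omega).
\end{align}
For the variant with the $H^1$ seminorm, Winkler~\cite{W} raised the order of the control in $H^{1/2}(\Gamma)$ to $h^{3/2}$, provided that $u_d$ is H\"older continuous and all angles are below $2\pi/3$. His meshes are quasi-uniform, so this is $N^{-3/4}$ in terms of the number $N$ of elements. An energy corrected method attains the order $h$ on nonconvex polygons~\cite{JSW}, and energy norm estimates under control constraints are proved in~\cite{GS}.

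Harmonic functions are smooth in the interior, which is known to favor meshes refined towards the boundary, cf.~\cite{DD}. The boundary concentrated method of~\cite{KM}, applied to control problems in~\cite{BPW}, exploits this by raising the polynomial degree in the interior, and it relies on data which are analytic there. Pfefferer and Winkler~\cite{PW} use linear elements on meshes of size $h^2$ at the boundary, which have about $h^{-2}|\log h|$ elements. For data more regular than $L_2$, they double the order for normal derivatives and for controls regularized in $L_2(\Gamma)$. These results are upper bounds on particular families of meshes. No such gain can be read off from~\eqref{eq:additive}: by Weyl's law, this term is at least $cN^{-1/d}$ on every mesh. It reflects the fact that for $u_d\in L_2(\Omega)$ the multiplier is rough throughout $\Omega$.

Our aim is to find out how far~\eqref{eq:known} can be improved without assuming more than $u_d\in L_2(\Omega)$. On convex polytopes we determine, up to constants, the worst-case error in all four norms on \textit{every} shape regular mesh. It turns out that the multiplier need not be resolved. We then optimize over all meshes with $N$ elements, anisotropic ones included, and obtain the exact orders together with their logarithmic factors. These orders are the same on nonconvex polygons and polyhedra. To our knowledge, neither the characterization nor the optimal orders were known.

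The upper bounds use weighted estimates with a regularized mesh size function, as in~\cite{E,DS}. There, the mesh size has to vary slowly. We avoid this assumption by passing to a Lipschitz majorant of the mesh size, in the spirit of the maximal operator of~\cite{DST}. The point is that harmonic functions see only averages of the mesh size over Whitney balls, as in the theory of Carleson measures for Bergman spaces~\cite{L}, and that the majorant obeys the same bounds on these averages. For the lower bounds we construct optimal states which are concentrated near a prescribed Whitney ball.

\section{Problem statement and main results}
\subsection{Notation}
We write $\|\cdot\|_D$ for the norm of $L_2(D)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\Omega)$. Set
\[
 a(u,v):=(\nabla u,\nabla v),\qquad b(u,v):=\lambda a(u,v)+(\lambda+1)(u,v).
\]
The space of harmonic functions in $H^1(\Omega)$ is denoted by $\cH$. Let $\delta(x):=\dist(x,\Gamma)$, and let $B_x$ and $B_x^*$ be the balls with center $x$ and radii $\delta(x)/2$ and $3\delta(x)/4$.

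A \textit{mesh} $\Tt$ is a conforming partition of $\Omega$ into open simplices $K$ with diameters $h_K$. From now on, $h$ denotes the function with $h|_K=h_K$. The mesh is \textit{$\kappa$-shape regular} if every $K$ contains a ball of radius $h_K/\kappa$. Fix $p\ge1$, let $\Pp$ be the space of possibly discontinuous piecewise polynomials of degree at most $p$, and set
\[
 \Ss:=\Pp\cap H^1(\Omega),\qquad \Ss_0:=\Pp\cap H^1_0(\Omega),\qquad
 \cS:=\{v_h\in\Ss\mid a(v_h,\psi_h)=0\text{ for all }\psi_h\in\Ss_0\}.
\]
The constants hidden in $\lesssim$ and $\simeq$ may depend on $\Omega$, $\lambda$, $p$, and on the control bounds if there are any. They depend on $\kappa$ only where shape regularity is assumed.

\subsection{The method and its worst-case error}
The solution $u=:Tu_d$ of~\eqref{eq:problem} is characterized by
\begin{align}\label{eq:cont}
 u\in\cH,\qquad b(u,v)=(u_d,v)\quad\text{for all }v\in\cH.
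\end{align}
The method of~\cite{K} computes $(u_h,\varphi_h)\in\Ss\times\Ss_0$ with
\[
 b(u_h,v_h)+a(\varphi_h,v_h)=(u_d,v_h),\qquad a(u_h,\psi_h)=0\qquad\text{for all }(v_h,\psi_h)\in\Ss\times\Ss_0,
\]
where all integrals are evaluated exactly. Eliminating $\varphi_h$ gives
\begin{align}\label{eq:disc}
 u_h\in\cS,\qquad b(u_h,v_h)=(u_d,v_h)\quad\text{for all }v_h\in\cS.
\end{align}
We study the worst-case error
\[
 \err_X(\Tt):=\sup_{\|u_d\|\le1}\|u-u_h\|_X
\]
in four spaces $X$, and attach two numbers $s\le m$ to each of them:
\[
\begin{array}{c|cccc}
 X&H^1(\Omega)&H^{1/2}(\Gamma)&L_2(\Gamma)&L_2(\Omega)\\\hline
 s&1&1&3/2&2\\
 m&p&p+1&p+1&p+1
\end{array}
\]
The geometric quantity which governs the error is
\begin{align}\label{eq:mu}
 \mu_{s,m}(\Tt):=\sup_{x\in\Omega}\delta(x)^sA_m(x),\qquad
 A_m(x)^2:=\frac1{|B_x|}\int_{B_x}\min\Bigl\{1,\frac{h(y)}{\delta(x)}\Bigr\}^{2m}dy.
\end{align}

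\subsection{Sharp bounds for the unconstrained problem}
\begin{theorem}\label{thm:mesh}
Let $X$ be one of the four spaces.
\begin{itemize}
\item[(i)] On every mesh, shape regular or not, $\err_X(\Tt)\gtrsim\mu_{s,m}(\Tt)$.
\item[(ii)] If $\Omega$ is convex and $\Tt$ is $\kappa$-shape regular, then $\err_X(\Tt)\simeq\mu_{s,m}(\Tt)$.
\end{itemize}
\end{theorem}
On quasi-uniform meshes, $\mu_{s,m}\simeq(\max h)^s$. On such meshes the four orders~\eqref{eq:known} are therefore sharp in the worst case, whatever the degree. To describe the best meshes, set
\[
 \Psi_X(N):=\begin{cases}
 N^{-m/d}&\text{if }m/d<s/(d-1),\\
 (N^{-1}\log N)^{s/(d-1)}&\text{if }m/d=s/(d-1),\\
 N^{-s/(d-1)}&\text{if }m/d>s/(d-1).
 \end{cases}
\]
\begin{theorem}\label{thm:N}
Suppose that $\Omega$ is convex or that $d\le3$. For each of the four spaces and all sufficiently large $N$,
\[
 \inf_{\#\Tt\le N}\err_X(\Tt)\simeq\Psi_X(N).
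\]
The infimum is taken over all meshes. It is attained, up to a constant factor, by uniformly shape regular meshes obtained by bisection.
\end{theorem}
For $d=2$ the orders are as follows. The first row contains~\eqref{eq:known} for quasi-uniform meshes.
\[
\begin{array}{c|cccc}
 &H^1(\Omega)&H^{1/2}(\Gamma)&L_2(\Gamma)&L_2(\Omega)\\\hline
 \text{\cite{K}}&N^{-1/2}&N^{-1/2}&N^{-3/4}&N^{-1}\\\hline
 p=1&N^{-1/2}&N^{-1}\log N&N^{-1}&N^{-1}\\
 p=2&N^{-1}\log N&N^{-1}&(N^{-1}\log N)^{3/2}&N^{-3/2}\\
 p=3&N^{-1}&N^{-1}&N^{-3/2}&(N^{-1}\log N)^2\\
 p\ge4&N^{-1}&N^{-1}&N^{-3/2}&N^{-2}
\end{array}
\]
In Theorem~\ref{thm:N} the mesh is chosen before the desired state, and the method is fixed. The next result limits what can be gained by giving up either restriction.
\begin{theorem}\label{thm:beyond}
Let $N$ be sufficiently large.
\begin{itemize}
\item[(i)] Let $X$ be $H^1(\Omega)$ or $L_2(\Omega)$, and fix $\kappa$. There is a desired state with $\|u_d\|\le1$, depending on $N$, such that $\inf_{v_h\in\Ss}\|u-v_h\|_X\gtrsim\Psi_X(N)$ on all $\kappa$-shape regular meshes with at most $N$ elements.
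\item[(ii)] Let $X$ be one of the four spaces. Every method whose output depends only on $N$ linear functionals of $u_d$, possibly chosen adaptively, has worst-case error $\gtrsim N^{-s/(d-1)}$ in $X$.
\end{itemize}
\end{theorem}
Part~(ii) is the bound one expects from the spectral asymptotics of resolvent differences on smooth domains, cf.~\cite{Gru}. We include it because it shows that, on the meshes of Theorem~\ref{thm:N}, the method~\eqref{eq:disc} is optimal among all such methods whenever $m/d>s/(d-1)$.

\subsection{Sharp bounds for the constrained problem}
Let $-\infty\le g_-\le0\le g_+\le\infty$ be constants with $g_-<g_+$. Call $v\in H^1(\Omega)$ \textit{admissible} if $g_-\le v\le g_+$ almost everywhere on $\Gamma$. As in~\cite{K}, the constrained solutions $u$ and $u_h$ minimize the functional in~\eqref{eq:problem} over the admissible functions in $\cH$ and $\cS$, respectively. Denote the corresponding worst-case error by $\err^{\rm ad}_X$.
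\begin{theorem}\label{thm:constrained}
Let $\Omega$ be convex, let $d\le3$, and let $X$ be $H^1(\Omega)$ or $H^{1/2}(\Gamma)$. Then Theorems~\ref{thm:mesh} and~\ref{thm:N} hold with $\err_X^{\rm ad}$ in place of $\err_X$.
\end{theorem}

\section{Analysis of the continuous problem}
\subsection{Regularity of the solution}
The domain can be covered by balls $B_x$ such that the balls $B_x^*$ have bounded overlap. We call this a Whitney cover. For harmonic $z$ we have the interior estimate
\begin{align}\label{eq:interior}
 \sup_{B_x}|D^{k+l}z|\lesssim\delta(x)^{-l-d/2}\|D^kz\|_{B_x^*},
\end{align}
and hence $\|\delta D^2z\|\lesssim\|\nabla z\|$. We also use the following facts about Lipschitz domains, cf.~\cite{JK81,C,JK95}. Solutions of Poisson's equation with source in $L_2(\Omega)$, and with either zero Dirichlet data or Neumann data in $L_2(\Gamma)$, belong to $H^{3/2}(\Omega)$, with the corresponding estimate. For $z\in\cH$,
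\begin{align}\label{eq:JK}
 \|\delta^{1/2}D^2z\|\lesssim\|z\|_{H^{3/2}(\Omega)},\qquad\|z\|\lesssim\|z\|_\Gamma,\qquad \|z\|_{H^1(\Omega)}\simeq\|z\|_{H^{1/2}(\Gamma)}.
\end{align}
Let $r\ge\delta$ be the distance to the union of the $(d-2)$-dimensional faces of $\Omega$.
\begin{lemma}\label{lem:reg}
Suppose that $\Omega$ is convex or that $d\le3$. There is $\beta\in[0,1/2)$, with $\beta=0$ if $\Omega$ is convex, such that
\[
 \|r^\beta D^2v\|\lesssim\|r^\beta f\|
\]
whenever $f\in L_2(\Omega)$ and $v\in H^1(\Omega)$ solves $-\Delta v=f$ with zero Dirichlet data or with zero Neumann data.
\end{lemma}
\begin{proof}
The convex case is~\cite[Section~3.2.1]{Gri}. On Lipschitz polygons and polyhedra, the shift theorem~\cite{D} gives $\|\nabla v\|_{H^{1-\beta}(\Omega)}\lesssim\|f\|_{H^\beta(\Omega)'}$ for both problems if $\beta<1/2$ is close to $1/2$. Hardy's inequality in the two variables transversal to an edge or corner gives $\|r^{-t}w\|\lesssim\|w\|_{H^t(\Omega)}$ for $0\le t<1$. Using it with $t=1-\beta$ and, by duality, with $t=\beta$, we find $\|r^{\beta-1}\nabla v\|\lesssim\|r^\beta f\|$. For small $c>0$, the ball $B(x,2cr(x))$ meets at most one face of $\Omega$. Local regularity therefore bounds the norm of $D^2v$ on $\Omega\cap B(x,cr(x))$ by the norms of $f$ and $r^{-1}\nabla v$ on $\Omega\cap B(x,2cr(x))$. Multiply by $r(x)^\beta$ and sum the squares over a cover with bounded overlap.
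\end{proof}
In both cases $\beta(d-1)<1$.

The decomposition $H^1(\Omega)=\cH\oplus H^1_0(\Omega)$ is orthogonal with respect to $a$. Hence, for every $\ell\in H^1(\Omega)'$ there is a unique pair $(z,\zeta)\in\cH\times H^1_0(\Omega)$ with
\begin{align}\label{eq:mixed}
 b(z,v)+a(\zeta,v)=\ell(v)\quad\text{for all }v\in H^1(\Omega),
\end{align}
and it depends continuously on $\ell$. Let $\ell(v)=(f,v)+\langle t,v\rangle_\Gamma$ with $f\in L_2(\Omega)$ and $t\in H^{-1/2}(\Gamma)$. Then $\zeta$ solves the homogeneous Dirichlet problem with source $f-(\lambda+1)z$, while $\lambda z+\zeta$ solves the Neumann problem with the same source and the datum $t$. Under the assumption of Lemma~\ref{lem:reg}, we conclude that
\begin{subequations}\label{eq:shift}
\begin{align}
 \|z\|_{H^1(\Omega)}+\|r^\beta D^2\zeta\|&\lesssim\|f\|+\|t\|_{H^{-1/2}(\Gamma)},\\
 \|z\|_{H^{3/2}(\Omega)}&\lesssim\|f\|+\|t\|_\Gamma,\\
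 \|r^\beta D^2z\|&\lesssim\|f\|\qquad\text{if }t=0.
\end{align}
\end{subequations}
For $\ell=(u_d,\cdot)$, the solution of~\eqref{eq:mixed} consists of the optimal state $u$ and the multiplier, which we call $\varphi$.

\subsection{Optimal states at a prescribed scale}
The next lemma holds on every Lipschitz polytope.
\begin{lemma}\label{lem:test}
There are $n\in\mathbb N$ and $c_0\in(0,1/4]$ with the following property. For $x\in\Omega$ and $t:=\delta(x)$, there are $z_1,\dots,z_n\in\cH\cap C^\infty(\overline\Omega)$ and $f_1,\dots,f_n\in L_2(\Omega)$ with
\begin{align}\label{eq:testnorms}
 \|z_i\|_{H^1(\Omega)}\lesssim t^{d/2-1},\qquad\|\nabla z_i\|_\Gamma\lesssim t^{d/2-3/2},\qquad\|f_i\|\lesssim t^{d/2-2},
\end{align}
such that for every $y\in B_x$ and every unit vector $\ee$ there is an index $i$ with
\begin{align}\label{eq:nondeg}
 \min\bigl\{|\partial_\ee^{p+1}z_i|,|\partial_\ee^{p+1}Tf_i|\bigr\}\gtrsim t^{-p-1}\quad\text{on }B(y,c_0t).
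\end{align}
\end{lemma}
\begin{proof}
As $\Omega$ is Lipschitz, there is a point $\hat x$ with $t\lesssim\dist(\hat x,\Omega)\le|\hat x-x|\lesssim t$. For $y\in B_x^*$, the point $(y-\hat x)/t$ lies in a fixed compact annulus in $\R^d\setminus\{0\}$.

Let $Y_1,Y_2,\dots$ be the partial derivatives of order at least one of the fundamental solution $\Phi$ of the Laplacian. If all functions $\partial_\ee^{p+1}Y_i$ vanished at one point, the analytic function $\partial_\ee^{p+1}\Phi$ would be constant on $\R^d\setminus\{0\}$. This is false on the ray spanned by $\ee$. By compactness, there is $n$ such that $\max_{i\le n}|\partial_\ee^{p+1}Y_i|$ has a positive lower bound on the annulus, uniformly in $\ee$. Set $z_i(y):=Y_i((y-\hat x)/t)$. By uniform continuity, the bound for $z_i$ in~\eqref{eq:nondeg} holds if $c_0$ is small.

On $\overline\Omega$ we have
\[
 |z_i(y)|+|\nabla z_i(y)|\lesssim t^{d-1}(t+|y-\hat x|)^{-d}.
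\]
The square of the right-hand side has integral $\lesssim t^{d-2}$ over $\R^d$ and $\lesssim t^{d-3}$ over any hyperplane. This proves the first two bounds in~\eqref{eq:testnorms}.

For $\tau\in(0,1)$, set $\chi:=\min\{1,\delta/(\tau t)\}$ and
\[
 f_i:=(\lambda+1)z_i-\lambda\nabla\chi\cdot\nabla z_i .
\]
Then $\|f_i\|\lesssim\tau^{-1}t^{d/2-2}$. For $v\in\cH$ we have $\chi v\in H^1_0(\Omega)$, so that $a(z_i,\chi v)=0$. This gives
\[
 b(z_i-Tf_i,v)=b(z_i,v)-(f_i,v)=\lambda((1-\chi)\nabla z_i,\nabla v).
\]
The support of $1-\chi$ lies in a fixed number of slabs of width $2\tau t$. Hence $\|z_i-Tf_i\|_{H^1(\Omega)}\lesssim\tau^{1/2}t^{d/2-1}$. The interior estimate on $B(x,t)$ yields $|D^{p+1}(z_i-Tf_i)|\lesssim\tau^{1/2}t^{-p-1}$ on $B_x^*$. A sufficiently small $\tau$, independent of $x$, gives~\eqref{eq:nondeg}.
\end{proof}

\section{Analysis of the discrete problem}
\subsection{Upper bounds on shape regular meshes}
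In this subsection $\Tt$ is $\kappa$-shape regular, and $\Omega$ and $\beta$ are as in Lemma~\ref{lem:reg}. Let $J_h:H^1(\Omega)\to\Ss$ be the Scott--Zhang projection~\cite{SZ}. It maps $H^1_0(\Omega)$ to $\Ss_0$ and is stable in the $H^1$ seminorm. With the local best approximation errors $E_K(v):=\inf_{q\in\Pp}\|\nabla(v-q)\|_K$ and the element patches $\omega_K$, it satisfies
\begin{align}\label{eq:SZ}
 \|\nabla(v-J_hv)\|_K^2\lesssim\sum_{K'\subset\omega_K}E_{K'}(v)^2,\qquad
 \|v-J_hv\|_K\lesssim h_K\|\nabla(v-J_hv)\|_{\omega_K}.
\end{align}
For the first estimate see~\cite{V}. The second is the usual first order estimate, applied to $v-J_hv$. The improved Poincar\'e inequality $\inf_{c\in\R}\|w-c\|_K\lesssim\|\dist(\cdot,\partial K)\nabla w\|_K$ of~\cite{BS}, applied to the derivatives of $v$, gives
\begin{align}\label{eq:BS}
 E_K(v)\lesssim\|\min\{h,\delta\}D^2v\|_K.
\end{align}
Define the Ritz projection $R_h:H^1(\Omega)\to\Ss$ by $a(z-R_hz,v_h)=0$ for all $v_h\in\Ss$ and $(z-R_hz,1)=0$. It maps $\cH$ to $\cS$. For $\theta\in(0,1/2]$, set
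\[
 \sigma(x):=\max_{K\in\Tt}\bigl(h_K/\theta-\dist(x,K)\bigr),\qquad W:=\sigma(r+\sigma)^{-\beta},\qquad
 \Lambda(z)^2:=\sum_{K\in\Tt}W_K^2E_K(z)^2,
\]
where $W_K:=\sup_KW$. The function $\sigma$ is $1$-Lipschitz and $h\le\theta\sigma$. Consequently $|\nabla W|\le2W/\sigma$, and on each patch $\sigma$ and $W$ vary by a factor which is bounded independently of $\theta$.

\begin{lemma}\label{lem:ritz}
There is $\theta$, depending only on $\Omega$, $p$, and $\kappa$, such that for all $z,v\in H^1(\Omega)$ with $r^\beta D^2v\in L_2(\Omega)$,
\[
 \|z-R_hz\|\lesssim\Lambda(z),\qquad|a(v,z-R_hz)|\lesssim\|r^\beta D^2v\|\,\Lambda(z).
\]
\end{lemma}
\begin{proof}
Until $\theta$ is fixed, all constants are independent of it. Set $e:=z-R_hz$, $U:=\|W\nabla e\|$, and $L:=\|(W/\sigma)e\|=\|(r+\sigma)^{-\beta}e\|$. We have
\[
 \min\{h,\delta\}\le\frac{2\theta\sigma r}{r+\theta\sigma}\le2\theta\sigma\Bigl(\frac r{r+\theta\sigma}\Bigr)^\beta\le2\theta^{1/2}Wr^\beta.
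\]
Galerkin orthogonality, \eqref{eq:SZ}, and~\eqref{eq:BS} therefore give
\begin{align}\label{eq:ritz1}
 |a(v,e)|\le\|W^{-1}\nabla(v-J_hv)\|\,U\lesssim\theta^{1/2}\|r^\beta D^2v\|\,U.
\end{align}
Let $f:=(r+\sigma)^{-2\beta}e$, and let $\bar f$ be its mean. Then $\|r^\beta f\|\le L$ and $|\bar f|\lesssim\|r^{-\beta}\|L\lesssim L$. Apply~\eqref{eq:ritz1} to the solution $v$ of the homogeneous Neumann problem with source $f-\bar f$. As $e$ has mean zero, $a(v,e)=L^2$, and Lemma~\ref{lem:reg} shows
\begin{align}\label{eq:ritz2}
 L\lesssim\theta^{1/2}U.
\end{align}
Next, let $\chi_h:=J_hz-R_hz$, and let $I_h$ be the nodal interpolation onto $\Ss$. On $K$,
\[
 \nabla I_h(W^2\chi_h)-W^2\nabla\chi_h=\nabla I_h\bigl((W^2-W_K^2)\chi_h\bigr)-(W^2-W_K^2)\nabla\chi_h .
\]
Since $|W^2-W_K^2|\lesssim h_KW_K^2/\sigma$, inverse estimates bound the $L_2(K)$ norm of this function by $CW_K\|(W/\sigma)\chi_h\|_K$. Using $a(e,I_h(W^2\chi_h))=0$, the identity $e=(z-J_hz)+\chi_h$, and~\eqref{eq:SZ}, we obtain
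\begin{align*}
 U^2&=(W^2\nabla e,\nabla(z-J_hz))+(\nabla e,W^2\nabla\chi_h-\nabla I_h(W^2\chi_h))\\
 &\lesssim U\bigl(\Lambda(z)+\|(W/\sigma)\chi_h\|\bigr)\lesssim U\bigl(\Lambda(z)+L\bigr).
\end{align*}
By~\eqref{eq:ritz2}, we can fix $\theta$ so small that $U\lesssim\Lambda(z)$. For this $\theta$ we have $\|e\|\lesssim L$, and both claims follow from~\eqref{eq:ritz1} and~\eqref{eq:ritz2}.
\end{proof}

From now on $\theta$ is fixed. Set
\[
 \delta_\beta:=\delta r^{-\beta},\qquad\mu^\beta_{s,m}:=\sup_{x\in\Omega}\delta_\beta(x)^sA_m(x).
\]
On convex domains $\mu^\beta_{s,m}=\mu_{s,m}$. The functions $\delta$ and $\delta_\beta$ are bounded, and they vary by a bounded factor on each $B_x^*$. Although $\sigma/h$ can be arbitrarily large, the next lemma shows that replacing $h$ by $\sigma$ does not change the size of $\mu^\beta_{s,m}$.

\begin{lemma}\label{lem:majorant}
Let $s\in[1,2]$, $m\in\{p,p+1\}$, and $\eps^s:=\mu^\beta_{s,m}$. Then $W(y)\lesssim\eps$ at every point $y$ with $\sigma(y)\ge\delta(y)$. Furthermore,
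\begin{align}\label{eq:majorant}
 \frac{\delta_\beta(x)^{2s}}{|B_x|}\int_{B_x}\min\Bigl\{1,\frac{\sigma(y)}{\delta(x)}\Bigr\}^{2m}dy\lesssim\eps^{2s}\quad\text{for all }x\in\Omega.
\end{align}
\end{lemma}
\begin{proof}
For $y\in\Omega$, let $K(y)$ attain the maximum in the definition of $\sigma(y)$, and set
\[
 t(y):=h_{K(y)}/\theta=\sigma(y)+\dist(y,K(y)).
\]
Suppose first that $t:=t(y)\ge\delta(y)/12$, and let $x_K$ be the incenter of $K=K(y)$. Then $|x_K-y|\lesssim t$, so that $\delta(x_K)\simeq h_K\simeq t$ and $r(x_K)\lesssim r(y)+t$. The element $K$ covers a fixed fraction of $B_{x_K}$. Hence $A_m(x_K)\gtrsim1$ and $\delta_\beta(x_K)\lesssim\eps$. Since $t\mapsto t(r+t)^{-\beta}$ is increasing and $\delta_\beta\le2\delta(r+\delta)^{-\beta}$, it follows that
\begin{align}\label{eq:coarse}
 W(y)+\delta_\beta(y)\lesssim t(r(y)+t)^{-\beta}\lesssim\delta_\beta(x_K)\lesssim\eps.
\end{align}
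This proves the first claim. It also proves~\eqref{eq:majorant} if $t(y)\ge\delta(y)/12$ for some $y\in B_x$.

In the remaining case, $t(y)<\delta(x)/8$ for all $y\in B_x$, and therefore $K(y)\subset B(y,2t(y))\subset B_x^*$. The points $y$ with $K(y)=K$ lie within distance $h_K/\theta$ of $K$. They thus belong to a set of measure $\lesssim|K|$, and they satisfy $\sigma(y)\le h_K/\theta$. Consequently,
\[
 \int_{B_x}\Bigl(\frac{\sigma}{\delta(x)}\Bigr)^{2m}\lesssim\sum_{K\subset B_x^*}|K|\Bigl(\frac{h_K}{\delta(x)}\Bigr)^{2m}\lesssim\int_{B_x^*}\min\Bigl\{1,\frac h{\delta(x)}\Bigr\}^{2m}.
\]
Covering $B_x^*$ by a bounded number of balls $B_y$ with $y\in B_x^*$ gives~\eqref{eq:majorant}.
\end{proof}

\begin{lemma}\label{lem:approx}
For $z\in\cH$, $j\in\{0,1\}$, and $s\in[1,2]$,
\[
 \Bigl(\sum_{K\in\Tt}W_K^{2j}E_K(z)^2\Bigr)^{1/2}\lesssim\mu^\beta_{s,p+j}\,\|\delta_\beta^{j-s}\delta D^2z\|.
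\]
\end{lemma}
\begin{proof}
Let $m:=p+j$ and $\eps^s:=\mu^\beta_{s,m}$. Suppose that $\sigma\ge\delta$ at some point of $K$. Then $\delta\lesssim\sigma$ on $K$, and Lemma~\ref{lem:majorant} gives $\delta_\beta\lesssim W_K\lesssim\eps$ on $K$. As $s\ge j$, we get $W_K^j\lesssim\eps^s\delta_\beta^{j-s}$ on $K$. By~\eqref{eq:BS},
\[
 W_K^jE_K(z)\lesssim\eps^s\|\delta_\beta^{j-s}\delta D^2z\|_K .
\]
On all other elements $h\le\sigma<\delta$. Since $W\le\delta_\beta\sigma/\delta$, the Bramble--Hilbert lemma gives
\[
 W_K^jE_K(z)\lesssim\|\delta_\beta^j\min\{1,\sigma/\delta\}^m\delta^pD^{p+1}z\|_K.
\]
By~\eqref{eq:interior} and~\eqref{eq:majorant}, the function on the right-hand side satisfies
\[
 \|\delta_\beta^j\min\{1,\sigma/\delta\}^m\delta^pD^{p+1}z\|_{B_x}\lesssim\eps^s\|\delta_\beta^{j-s}\delta D^2z\|_{B_x^*}.
\]
It remains to sum the squares over a Whitney cover.
\end{proof}

Abbreviate $\nu_s:=\mu^\beta_{s,p+1}$. From $\delta_\beta\lesssim1$ and $A_{p+1}\le A_p\le1$ we get
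\begin{align}\label{eq:order}
 \nu_1^2\le\nu_2\lesssim\nu_{3/2}\lesssim\nu_1\le\mu^\beta_{1,p}.
\end{align}
For $z\in\cH$, Lemma~\ref{lem:approx} with $j=1$, together with~\eqref{eq:interior} and~\eqref{eq:JK}, shows
\begin{align}\label{eq:Lambda}
 \Lambda(z)\lesssim\min\bigl\{\nu_1\|\nabla z\|,\ \nu_{3/2}\|z\|_{H^{3/2}(\Omega)},\ \nu_2\|r^\beta D^2z\|\bigr\}.
\end{align}
With $j=0$ and $s=1$, together with~\eqref{eq:SZ} and Poincar\'e's inequality, it shows
\begin{align}\label{eq:energy}
 \|z-R_hz\|_{H^1(\Omega)}\lesssim\mu^\beta_{1,p}\|r^\beta D^2z\|.
\end{align}
The following consistency estimate takes the place of the term~\eqref{eq:additive}.
\begin{lemma}\label{lem:consistency}
For $\psi_h\in\cS$ and $v\in H^1_0(\Omega)$ with $r^\beta D^2v\in L_2(\Omega)$,
\[
 |a(v,\psi_h)|\lesssim\nu_1\|r^\beta D^2v\|\,\|\nabla\psi_h\|.
\]
\end{lemma}
\begin{proof}
Define $z\in H^1(\Omega)$ by $a(z,w)=a(\psi_h,J_hw)$ for all $w\in H^1(\Omega)$ and $(z-\psi_h,1)=0$. This is possible because $J_h$ preserves constants, and $\|\nabla z\|\lesssim\|\nabla\psi_h\|$. Testing with $w\in H^1_0(\Omega)$ shows that $z$ is harmonic. Testing with $w\in\Ss$ shows that $R_hz=\psi_h$. Hence $a(v,\psi_h)=-a(v,z-R_hz)$, and we apply Lemma~\ref{lem:ritz} and~\eqref{eq:Lambda}.
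\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $\Omega$ is convex or that $d\le3$, and let $\Tt$ be $\kappa$-shape regular. Then $\err_X(\Tt)\lesssim\mu^\beta_{s,m}$ for each of the four spaces.
\end{theorem}
\begin{proof}
Let $\|u_d\|\le1$ and $\chi_h:=R_hu-u_h\in\cS$. By~\eqref{eq:disc} and~\eqref{eq:mixed},
\[
 b(\chi_h,\chi_h)=(\lambda+1)(R_hu-u,\chi_h)-a(\varphi,\chi_h).
\]
Lemmas~\ref{lem:ritz} and~\ref{lem:consistency}, with~\eqref{eq:shift} and~\eqref{eq:Lambda}, give
\begin{align}\label{eq:superclose}
 \|\chi_h\|_{H^1(\Omega)}\lesssim\nu_1.
\end{align}
In view of~\eqref{eq:order} and~\eqref{eq:energy}, this settles the case $X=H^1(\Omega)$.

For the other three spaces, choose $\ell\in X'$ of norm one with $\ell(u-u_h)=\|u-u_h\|_X$, and let $(z,\zeta)$ solve~\eqref{eq:mixed}. By~\eqref{eq:shift} and~\eqref{eq:Lambda}, in each case
\[
 \Lambda(z)\lesssim\nu_s,\qquad\Lambda(u)\lesssim\nu_2,\qquad\|r^\beta D^2\zeta\|\lesssim1.
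\]
Since $R_hz\in\cS$ and $a(\varphi,z)=0$, we have $b(u-u_h,R_hz)=a(\varphi,z-R_hz)$. Together with $a(u_h,z-R_hz)=0$, this yields
\begin{align*}
 \ell(u-u_h)&=b(u-u_h,z)+a(\zeta,u-u_h)\\
 &=a(\lambda u+\varphi,z-R_hz)+(\lambda+1)(u-u_h,z-R_hz)+a(\zeta,u-R_hu)+a(\zeta,\chi_h).
\end{align*}
By Lemma~\ref{lem:ritz} and $\|u-u_h\|\lesssim1$, the first two terms are $\lesssim\nu_s$ and the third is $\lesssim\nu_2$. By Lemma~\ref{lem:consistency} and~\eqref{eq:superclose}, the last one is $\lesssim\nu_1^2$. We conclude with~\eqref{eq:order}.
\end{proof}

\subsection{Lower bounds on arbitrary meshes}
We now drop shape regularity and the assumption of Lemma~\ref{lem:reg}.
\begin{lemma}\label{lem:lower}
Let $x\in\Omega$, $t:=\delta(x)$, and $k\in\{0,1\}$. Let $(Z_i)$ be one of the two families $(z_i)$ and $(Tf_i)$ from Lemma~\ref{lem:test}. Then, for some $i$,
\[
 \inf_{q\in\Pp}\Bigl(\sum_{K\in\Tt}\|D^k(Z_i-q)\|_K^2\Bigr)^{1/2}\gtrsim t^{d/2-k}A_{p+1-k}(x).
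\]
\end{lemma}
\begin{proof}
Let $m:=p+1-k$, and let $q_1,\dots,q_n\in\Pp$ be arbitrary. A bounded number of balls $B(y,c_0t/2)$ with $y\in B_x$ cover $B_x$. One of them, say $B'=B(y,c_0t/2)$, therefore satisfies $\int_{B'}\min\{1,h/t\}^{2m}\gtrsim t^dA_m(x)^2$.

Let $K$ meet $B'$. The convex set $V:=K\cap B(y,c_0t)$ has diameter $l\ge\min\{h_K,c_0t\}/2$. Choose $P,Q\in\overline V$ with $|P-Q|=l$, set $\ee:=(Q-P)/l$, and take $i$ from~\eqref{eq:nondeg}. The function $F:=\partial_\ee^k(Z_i-q_i)$ satisfies $|\partial_\ee^mF|\gtrsim t^{-p-1}$ on $V$. On a chord $I$ of $V$ parallel to $\ee$, all $m$-th differences of $F$ with step $|I|/(m+1)$ thus have modulus $\gtrsim|I|^mt^{-p-1}$. Integrating their squares gives $\int_IF^2\gtrsim|I|^{2m+1}t^{-2p-2}$.

For $w\in V$, the points $(P+w)/2$ and $(Q+w)/2$ lie on one such chord. The chords of length at least $l/2$ therefore cover $(P+V)/2$, which has measure $2^{-d}|V|$. By Fubini's theorem,
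\[
 \sum_{i=1}^n\|D^k(Z_i-q_i)\|_K^2\gtrsim l^{2m}t^{-2p-2}|V|\gtrsim t^{-2k}\int_{K\cap B'}\min\{1,h/t\}^{2m}.
\]
Sum over $K$ and let each $q_i$ be a best approximation of $Z_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Part~(ii) follows from part~(i) and Theorem~\ref{thm:upper}. For~(i), fix $x\in\Omega$ and $t:=\delta(x)$.

If $X=H^1(\Omega)$, take $u_d:=f_i$ with $i$ from Lemma~\ref{lem:lower} for $k=1$. Then $\|u-u_h\|_{H^1(\Omega)}\gtrsim t^{d/2-1}A_p(x)$ and $\|u_d\|\lesssim t^{d/2-2}$, so that $\err_X(\Tt)\gtrsim tA_p(x)$.

For $X=L_2(\Omega)$ set $Z_i:=Tf_i$, and for the two spaces on $\Gamma$ set $Z_i:=z_i$. In all three cases,
\begin{align}\label{eq:dualnorm}
 |b(v,Z_i)|\lesssim t^{d/2-s}\|v\|_X\quad\text{for all }v\in\cH.
\end{align}
This follows from~\eqref{eq:JK} and~\eqref{eq:testnorms}, using $b(v,Tf_i)=(f_i,v)$ for $L_2(\Omega)$ and $a(v,z_i)=\int_\Gamma v\,\partial_{\mathbf n}z_i$ for $L_2(\Gamma)$. Take $i$ from Lemma~\ref{lem:lower} for $k=0$, let $\Pi$ be the $L_2(\Omega)$ projection onto $\Pp$, and set $u_d:=Z_i-\Pi Z_i$. Then $u_h=0$, and by~\eqref{eq:cont} and~\eqref{eq:dualnorm},
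\[
 \|u_d\|^2=(u_d,Z_i)=b(u,Z_i)\lesssim t^{d/2-s}\|u-u_h\|_X.
\]
As $\|u_d\|\gtrsim t^{d/2}A_{p+1}(x)$, we obtain $\|u-u_h\|_X\gtrsim t^sA_{p+1}(x)\|u_d\|$. It remains to take the supremum over $x$.
\end{proof}

\subsection{Optimal orders}
Set $\alpha:=s/m\in(0,1]$ and $\gamma:=d(1-\alpha)$. For $0<\eps\le1/2$, let
\[
 M(\eps):=\begin{cases}\eps^{-d\alpha}&\text{if }\gamma<1,\\ \eps^{1-d}|\log\eps|&\text{if }\gamma=1,\\ \eps^{1-d}&\text{if }\gamma>1.\end{cases}
\]
These are the three cases in the definition of $\Psi_X$, and $\eps_N:=\Psi_X(N)^{1/s}$ satisfies $M(\eps_N)\simeq N$. The function $\eps M(\eps)$ is nonincreasing. For large $N$, we can therefore make $M(\eps)/N$ larger or smaller than any given positive constant by taking for $\eps$ a fixed multiple of $\eps_N$.

\begin{proof}[Proof of Theorem~\ref{thm:N}]
\textit{Lower bound.} Take a maximal family of disjoint balls $B_j:=B_{x_j}$ with $t_j:=\delta(x_j)\ge\eps$. Set $\rho_j:=\eps^\alpha t_j^{1-\alpha}\le t_j$, and place $n_j\simeq(t_j/\rho_j)^d$ disjoint balls of radius $\rho_j/2$ in $B_j$. By maximality, every $x$ with $\delta(x)\ge\eps$ satisfies $\delta(x)\simeq t_j$ and $|x-x_j|\lesssim t_j$ for some $j$. For small $\eps$, this gives
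\[
 N':=\sum_jn_j\gtrsim\eps^{-d\alpha}\int_{\{\delta\ge\eps\}}\delta^{-\gamma}\gtrsim M(\eps).
\]
Fix $\eps\simeq\eps_N$ such that $N'\ge2N$. On any mesh with at most $N$ elements we have $\int_\Omega h^{-d}\le N$, because $|K|\le h_K^d$. Hence $\int_{B_j}h^{-d}\le n_j$ for some $j$. By Chebyshev's inequality, $h\gtrsim\rho_j$ on half of $B_j$. Therefore
\[
 \mu_{s,m}(\Tt)\gtrsim t_j^s(\rho_j/t_j)^m=\eps^s\simeq\Psi_X(N),
\]
and we apply Theorem~\ref{thm:mesh}(i).

\textit{Upper bound.} For small $\eps>0$, set
\[
 r_0:=\eps^{1/(1-\beta)},\qquad\rho_\Gamma:=\eps(r+r_0)^\beta,\qquad\rho:=\rho_\Gamma^\alpha(\delta+\rho_\Gamma)^{1-\alpha}.
\]
Then $r_0\le\rho_\Gamma\le r+r_0$ and $\rho\le\delta+\rho_\Gamma\le2(r+r_0)$. Logarithmic differentiation gives $|\nabla\rho|\le2$.

Start from a fixed, suitably labeled mesh, and bisect all elements with $h_K>\inf_K\rho$, followed by the conforming closure, until $h\le\rho$. By~\cite{BDD,S}, the meshes are uniformly shape regular, and the number of new elements is bounded by a multiple of the total number of marked ones. A marked element $K$ satisfies $\rho\le3h_K$ on $K$. The marked elements containing a point $x$ thus have geometrically decreasing volumes, all $\gtrsim\rho(x)^d$. Integrating the sum of their reciprocals over $\Omega$ gives $\#\Tt\lesssim\int_\Omega\rho^{-d}$.

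To estimate this integral, split $\Omega$ into the sets $\{R/2<r\le R\}$ with $R=2^jr_0\lesssim1$, $j\ge1$, and the set $\{r\le R\}$ with $R=r_0$. On each of them $\rho_\Gamma\simeq\eps R^\beta$. Since $|\{\delta\le t,\ r\le R\}|\lesssim tR$ for $t\le R$, the set belonging to $R$ contributes at most a multiple of
\[
 (\eps R^\beta)^{-d\alpha}R\int_0^R(t+\eps R^\beta)^{-\gamma}\,dt\lesssim M(\eps)R^{1-\beta(d-1)}.
\]
For $\gamma<1$ we have dropped the bounded factor $R^{(1-\gamma)(1-\beta)}$. As $\beta(d-1)<1$, summation over $R$ gives $\#\Tt\lesssim M(\eps)$.

Finally, we check that $\delta_\beta(x)^sA_m(x)\lesssim\eps^s$ for all $x$. If $r(x)\le r_0$, then $\delta_\beta(x)\le r_0^{1-\beta}=\eps$. Otherwise $\rho_\Gamma(x)\simeq\eps r(x)^\beta$. If now $\delta(x)\le\rho_\Gamma(x)$, then again $\delta_\beta(x)\lesssim\eps$. If $\delta(x)>\rho_\Gamma(x)$, then $h\lesssim\rho_\Gamma(x)^\alpha\delta(x)^{1-\alpha}$ on $B_x$, so that
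\[
 A_m(x)\lesssim\bigl(\rho_\Gamma(x)/\delta(x)\bigr)^s\simeq\bigl(\eps/\delta_\beta(x)\bigr)^s.
\]
Choose $\eps\simeq\eps_N$ such that $\#\Tt\le N$, and apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
(i) We use $\eps$, the balls $B_j$, and the $N'\ge2N$ small balls from the lower bound in the preceding proof. Let $f_{ji}$ be the functions of Lemma~\ref{lem:test} for the point $x_j$. With independent standard Gaussian variables $\xi_{ji}$, set
\[
 u_d:=\sum_{j,i}\xi_{ji}c_jf_{ji},\qquad c_j:=(N')^{-1/2}\rho_j^{-d/2}t_j^2.
\]
By~\eqref{eq:testnorms}, the expectation of $\|u_d\|^2$ is $\lesssim\sum_jn_j/N'=1$. By~\eqref{eq:nondeg}, for $y\in B_j$ the Gaussian variable $\partial_1^{p+1}u(y)$ has standard deviation $\gtrsim c_jt_j^{-p-1}$. Given $\eta>0$, call $y$ \textit{bad} if $|\partial_1^{p+1}u(y)|<\eta c_jt_j^{-p-1}$. This has probability $\lesssim\eta$. By Fubini's theorem and Markov's inequality, there is a realization with $\|u_d\|\le C$ for which the bad points fill at most a fraction $C\eta$ of each of at least $3N'/4$ small balls. Here $C$ does not depend on $\eta$.

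Let $\Tt$ be $\kappa$-shape regular with $\#\Tt\le N\le N'/2$. At least $N'/4$ of the balls just selected contain no element. Let $B\subset B_j$ be one of them, and let $\overline K$ contain its center. Then $h_K\ge\rho_j/2$. Shrinking $K$ towards the center shows that $K\cap B$ contains a ball $B(y_0,2l)$ with $l\simeq\rho_j$. If $\eta$ was chosen small in terms of $\kappa$, some point $y\in B(y_0,l)$ is not bad. Let $\phi$ be a standard radial mollifier with center $y$ and radius $l$, and let $k:=2-s$, so that $k+m=p+1$. For $v_h\in\Ss$, the mean value property gives
\[
 |\partial_1^{p+1}u(y)|=\Bigl|\int\partial_1^m\phi\ \partial_1^k(u-v_h)\Bigr|\lesssim\rho_j^{-m-d/2}\|D^k(u-v_h)\|_B.
\]
Since $\rho_j^m=\eps^st_j^{p-1}$, it follows that $\|D^k(u-v_h)\|_B\gtrsim(N')^{-1/2}\eps^s$. Sum the squares over these balls and divide $u_d$ by $C$.

(ii) Choose coordinates such that $\Omega$ contains a cube $(0,c)^d$ whose bottom $\{x_d=0\}$ lies in $\Gamma$. On this bottom, place more than $N$ disjoint cubes of side $\eps\simeq N^{-1/(d-1)}$. Fix a smooth function $\phi_1(x')\phi_2(x_d)$, where $0\ne\phi_1\in C_0^\infty((0,1)^{d-1})$ has mean zero, and $\phi_2$ equals one near $0$ and zero near $1$. Let $\phi$ be a linear combination of its rescaled copies on the small cubes, extended by zero. Let $z\in\cH$ have mean zero and $\partial_{\mathbf n}z=\phi$ on $\Gamma$. These functions $z$ form a space of dimension greater than $N$. As $\partial_{\mathbf n}\phi=0$,
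\[
 \|\phi\|_\Gamma^2=a(z,\phi)=-(z,\Delta\phi)\lesssim\eps^{-3/2}\|z\|\,\|\phi\|_\Gamma .
\]
Moreover, for $v\in\cH$,
\[
 |a(v,z)|=\Bigl|\int_\Gamma\phi v\Bigr|\lesssim\eps^{3/2-s}\|\phi\|_\Gamma\|v\|_X.
\]
For $s=3/2$ this is the Cauchy--Schwarz inequality. For $s=1$, subtract from $v$ its mean on each small cube and use the trace and Poincar\'e inequalities. For $s=2$, use $\int_\Gamma\phi v=-(\Delta(x_d\phi),v)$. Together with~\eqref{eq:JK}, the two estimates give $\|z\|^2=b(Tz,z)\lesssim\eps^{-s}\|z\|\,\|Tz\|_X$.

Now choose $z$ with $\|z\|=1$ in the kernel of the $N$ functionals which the method uses for $u_d=0$. The method returns the same output for $u_d=z$ and $u_d=-z$. For one of them, its error is at least $\|Tz\|_X\gtrsim\eps^s$.
\end{proof}

\subsection{Control constraints}
\begin{proof}[Proof of Theorem~\ref{thm:constrained}]
Here $\beta=0$. The proof of Theorem~\ref{thm:N} only estimates $\mu_{s,m}$, so it suffices to extend Theorem~\ref{thm:mesh}.

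\textit{Lower bound.} Fix a constant $\bar g\in(g_-,g_+)$ with $\|(\lambda+1)\bar g\|\le1/2$. Let $f$ be the desired state from the proof of Theorem~\ref{thm:mesh}, scaled to norm one, and set $u_d:=(\lambda+1)\bar g+cf$. By~\eqref{eq:shift} and $d\le3$, we have $\|Tf\|_{L_\infty(\Omega)}\lesssim1$. For a small fixed $c\le1/2$, the unconstrained solution $\bar g+cTf$ is thus admissible and equals $u$. The lower bound in $H^1(\Omega)$ was a bound for the best approximation error, so it remains valid. For $H^{1/2}(\Gamma)$, the unconstrained discrete solution is $\bar g$. It is admissible and equals $u_h$, so this bound remains valid as well.

\textit{Upper bound.} We use Falk's argument~\cite{F}. The distinction of boundary faces by the size of the contact set follows an idea of~\cite{DH}. Let $\|u_d\|\le1$. Since zero is admissible, $u$ and $u_h$ are bounded in $H^1(\Omega)$. By~\eqref{eq:order}, we may therefore assume that $\nu_1$ is small. By Lemma~\ref{lem:majorant}, all elements touching $\Gamma$ satisfy $h_K\lesssim\nu_1$.

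Let $F:=u_d-(\lambda+1)u$, let $\varphi\in H^1_0(\Omega)$ solve $-\Delta\varphi=F$, and set $w:=u+\varphi/\lambda$. The functional
\[
 G(v):=b(u,v)+a(\varphi,v)-(u_d,v)=\lambda a(w,v)-(F,v)
\]
vanishes on $H^1_0(\Omega)$. The optimality of $u$ gives $G(v-w)\ge0$ for admissible harmonic $v$, and hence for all admissible $v$. Thus $w$ solves a Signorini problem with source in $L_2(\Omega)$. On convex domains, the $H^2$ estimate holds for such monotone boundary conditions, see~\cite[Theorem~3.2.3.1]{Gri} and its proof. Consequently $w$, $\varphi$, and $u$ are bounded in $H^2(\Omega)\subset C^{1/2}(\overline\Omega)$. Moreover, $G(v)=\lambda\int_\Gamma v\,\partial_{\mathbf n}w$, and $\partial_{\mathbf n}w=0$ almost everywhere on the part of $\Gamma$ where $g_-<w<g_+$. As $\nu_1$ is small, $w$ attains at most one of the bounds on the union of the boundary faces which share a vertex.

Call a boundary face $\Sigma\subset\overline K$ of the mesh \textit{active} if $w$ equals a bound $g_\Sigma\in\{g_-,g_+\}$ on at least half of $\Sigma$. Let $I_h^1w$ be the piecewise affine nodal interpolant. Define $q_h$ by changing its values at the vertices of each active face to $g_\Sigma$. Then $q_h$ is well defined and admissible. Recall that $\|w-I_h^1w\|_{L_\infty(K)}\lesssim h_K^{2-d/2}\|D^2w\|_K$. On an active face, the affine function $I_h^1w-g_\Sigma$ obeys this bound on half of $\Sigma$, and hence, up to a constant, on all of $\Sigma$. It follows that
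\begin{align}\label{eq:qh}
 h_K^{d/2-1}\|w-q_h\|_{L_\infty(K)}+\|\nabla(w-q_h)\|_K\lesssim h_K\|D^2w\|_{\omega_K}.
\end{align}
Multiplying $w-q_h$ by the sum of the hat functions of the boundary vertices, we obtain an extension of the trace of $u-q_h$ with $H^1(\Omega)$ norm $\lesssim\nu_1$. Hence $\|u-q_h\|_{H^{1/2}(\Gamma)}\lesssim\nu_1$.

On an active face, $(q_h-w)\partial_{\mathbf n}w=0$ almost everywhere. On any other face, $\partial_{\mathbf n}w$ vanishes on at least half of $\Sigma$, so the trace and Poincar\'e inequalities give $\|\partial_{\mathbf n}w\|_\Sigma\lesssim h_K^{1/2}\|D^2w\|_K$. By~\eqref{eq:qh}, $\|w-q_h\|_\Sigma\lesssim h_K^{3/2}\|D^2w\|_{\omega_K}$. Summation over the faces gives $|G(q_h-w)|\lesssim\nu_1^2$.

Next, let $(z,\zeta)$ solve~\eqref{eq:mixed} for some $\ell\in H^{-1/2}(\Gamma)$ of norm one. By Lemma~\ref{lem:ritz}, \eqref{eq:shift}, and~\eqref{eq:Lambda},
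\[
 \ell(u-R_hu)=\lambda a(u,z-R_hz)+(\lambda+1)(z,u-R_hu)+a(\zeta,u-R_hu)\lesssim\nu_1,
\]
that is,
\begin{align}\label{eq:traceritz}
 \|u-R_hu\|_{H^{1/2}(\Gamma)}\lesssim\nu_1.
\end{align}
Let $w_h\in\cS$ have the same trace as $q_h$. On $\cS$, the $H^1(\Omega)$ norm is bounded by the $H^{1/2}(\Gamma)$ norm, as one sees by comparison with the Scott--Zhang projection of the harmonic extension. Hence $\|w_h-R_hu\|_{H^1(\Omega)}\lesssim\nu_1$. For $\chi_h:=w_h-u_h$, the optimality of $u_h$ gives $b(u_h,\chi_h)\ge(u_d,\chi_h)$. Therefore
\begin{align*}
 b(\chi_h,\chi_h)&\le b(w_h-R_hu,\chi_h)+(\lambda+1)(R_hu-u,\chi_h)-a(\varphi,\chi_h)+G(\chi_h)\\
 &\lesssim\nu_1\|\chi_h\|_{H^1(\Omega)}+\nu_1^2.
\end{align*}
In the last step we used Lemmas~\ref{lem:ritz} and~\ref{lem:consistency} and $G(\chi_h)=G(q_h-w)-G(u_h-w)\le G(q_h-w)$. We conclude that $\|R_hu-u_h\|_{H^1(\Omega)}\lesssim\nu_1$. The two upper bounds now follow from~\eqref{eq:order}, \eqref{eq:energy}, and~\eqref{eq:traceritz}.
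\end{proof}

\end{document}
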